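# On the Equivalence of Holographic and Complex Embeddings: A Proof by Counting Roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Hayashi and Shimbo's theorem that holographic and complex embeddings of knowledge graphs can be converted into each other without changing their scores. We first observe that if entities and relations are mapped between the two models in opposite directions, the scores agree by the law of exponents. Each conversion then requires only that a linear map be onto, which follows by counting the roots of a polynomial. The argument needs no Fourier inversion, Parseval's theorem, or splitting of spectra into mirrored halves, and it attains the best possible dimension in both directions. The spectral form of holographic embeddings is recovered as a special case.

## 1 Introduction

A *knowledge graph* records facts as labeled edges between entities, and *knowledge graph completion* is the task of predicting the edges it lacks. A common approach is to represent entities and relations by vectors and to score candidate facts from these vectors. The *holographic embeddings* (HolE) of Nickel et al. (2016) use real vectors and circular correlation. The *complex embeddings* (ComplEx) of Trouillon et al. (2016) use complex vectors and componentwise products.

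Hayashi and Shimbo (2017) proved that these models are equivalent. Up to a constant factor in the scores, HolE of dimension $m$ is an instance of ComplEx of dimension $m$, and ComplEx of dimension $n$ can be converted to HolE of dimension $2n+1$. Their proof combines the inverse discrete Fourier transform (DFT), the correlation theorem, Parseval's theorem, and the conjugate symmetry of the spectra of real vectors. It ends with a calculation on padded and mirrored vectors. Trouillon and Nickel (2017) gave a proof with the same ingredients. By treating odd and even $m$ separately and rescaling the real frequency components, they lowered the first dimension to $\lfloor m/2\rfloor+1$. Liu et al. (2017) derived the direction from HolE to ComplEx by quoting the diagonalization of circulant matrices.

In this paper, we prove both directions from the definitions. The earlier proofs move all three vectors of a triple into the other model, and need the orthogonality of the Fourier basis to see that the score survives. However, relations have their own embeddings and need not be moved in the same way as entities. We map entities from HolE to ComplEx, and relations from ComplEx to HolE. The two scores then become the same sum, and it remains only to check that the appropriate map is onto.

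The whole proof is in Sections 4.1–4.3. Section 5 recovers Hayashi and Shimbo's explicit formulas and their statement on training.

## 2 Preliminaries

Let $m$ and $n$ be positive integers. We write $[\mathbf{x}]_k$ for the $k$th component of a vector $\mathbf{x}$, counting from $0$. We identify $\mathbf{x}\in\mathbb{C}^m$ with the polynomial

$$\mathbf{x}(t)=\sum_{k=0}^{m-1}[\mathbf{x}]_k\,t^k .$$

If $\mathbf{x}$ is real, then $\mathbf{x}(\bar t)=\overline{\mathbf{x}(t)}$, so the conjugate of a root is again a root. Apart from elementary linear algebra, the only fact we quote is that *a polynomial of degree less than $d$ with $d$ distinct roots is zero*.

Throughout, $\zeta=\exp(-2\pi i/m)$. Thus $\overline{\zeta^a}=\zeta^{-a}$, and $\zeta^a=\zeta^b$ if and only if $a\equiv b \pmod m$.

## 3 Embeddings for knowledge graph completion

Let $\mathcal{E}$ be a finite set of entities and $\mathcal{R}$ a finite set of relations. A *scoring function* assigns a real number to each triple $(r,s,o)\in\mathcal{R}\times\mathcal{E}\times\mathcal{E}$, expressing how plausible it is that $r$ holds between subject $s$ and object $o$.

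### 3.1 Holographic embeddings (HolE)

HolE of dimension $m$ has a vector $\mathbf{e}_v\in\mathbb{R}^m$ for each entity $v$ and a vector $\mathbf{w}_r\in\mathbb{R}^m$ for each relation $r$. Its score is the dot product of $\mathbf{w}_r$ with the circular correlation $\mathbf{e}_s\star\mathbf{e}_o$. Written out, this is

$$f_{\mathrm{HolE}}(r,s,o)=\sum_{k,l=0}^{m-1}[\mathbf{w}_r]_{(l-k)\bmod m}\,[\mathbf{e}_s]_k\,[\mathbf{e}_o]_l . \tag{1}$$

### 3.2 Complex embeddings (ComplEx)

ComplEx of dimension $n$ has a vector $\boldsymbol{\varepsilon}_v\in\mathbb{C}^n$ for each entity $v$ and a vector $\boldsymbol{\omega}_r\in\mathbb{C}^n$ for each relation $r$. Its score is

$$f_{\mathrm{ComplEx}}(r,s,o)=\operatorname{Re}\sum_{j=0}^{n-1}[\boldsymbol{\omega}_r]_j\,[\boldsymbol{\varepsilon}_s]_j\,\overline{[\boldsymbol{\varepsilon}_o]_j}. \tag{2}$$

## 4 Equivalence of the two models

We show that whichever model has more real parameters per vector can reproduce the other exactly.

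**(A)** *If $m<2n$, then for any holographic embeddings of dimension $m$, there are complex embeddings of dimension $n$ that give every triple the same score.*

**(B)** *If $m>2n$, then for any complex embeddings of dimension $n$, there are holographic embeddings of dimension $m$ that give every triple the same score.*

Hayashi and Shimbo's equivalence consists of (A) with $n=m$ and (B) with $m=2n+1$. Trouillon and Nickel's refinement is (A) with $n=\lfloor m/2\rfloor+1$.

### 4.1 A condition for equal scores

Let $t_0,\dots,t_{n-1}$ be any powers of $\zeta$. Define real-linear maps $P:\mathbb{R}^m\to\mathbb{C}^n$ and $Q:\mathbb{C}^n\to\mathbb{R}^m$ by

$$[P\mathbf{x}]_j=\mathbf{x}(t_j),\qquad [Q\mathbf{z}]_k=\operatorname{Re}\sum_{j=0}^{n-1}[\mathbf{z}]_j\,t_j^{-k}.$$

Suppose that, for all entities $v$ and relations $r$,

$$\boldsymbol{\varepsilon}_v=P\mathbf{e}_v\qquad\text{and}\qquad\mathbf{w}_r=Q\boldsymbol{\omega}_r. \tag{3}$$

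Since $t_j^m=1$, we have $t_j^{-((l-k)\bmod m)}=t_j^{k}\,t_j^{-l}$. The vectors $\mathbf{e}_s$ and $\mathbf{e}_o$ are real, so substituting $\mathbf{w}_r=Q\boldsymbol{\omega}_r$ into Eq. (1) gives

$$f_{\mathrm{HolE}}(r,s,o)=\operatorname{Re}\sum_j[\boldsymbol{\omega}_r]_j\,\underbrace{\Big(\sum_k[\mathbf{e}_s]_k\,t_j^{k}\Big)}_{[\boldsymbol{\varepsilon}_s]_j}\,\underbrace{\Big(\sum_l[\mathbf{e}_o]_l\,t_j^{-l}\Big)}_{\overline{[\boldsymbol{\varepsilon}_o]_j}}=f_{\mathrm{ComplEx}}(r,s,o). \tag{4}$$

Hence it suffices to solve Eq. (3) for the embeddings that are not given.

### 4.2 From HolE to ComplEx

Let $m<2n$ and take $t_j=\zeta^j$. Given holographic embeddings, Eq. (3) defines $\boldsymbol{\varepsilon}_v$, and it can be solved for $\boldsymbol{\omega}_r$ if $Q$ is onto.

Let $\mathbf{x}\in\mathbb{R}^m$ be orthogonal to the image of $Q$. Then

$$0=\mathbf{x}\cdot QP\mathbf{x}=\operatorname{Re}\sum_j\mathbf{x}(t_j)\sum_k[\mathbf{x}]_k\,t_j^{-k}=\sum_j|\mathbf{x}(t_j)|^2 .$$

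So $\mathbf{x}$ vanishes at the points $t_j$ and their conjugates, that is, at $\zeta^{-(n-1)},\dots,\zeta^{n-1}$. These $2n-1\ge m$ consecutive powers include $m$ distinct numbers, while $\mathbf{x}$ has degree less than $m$. Thus $\mathbf{x}=\mathbf{0}$, and $Q$ is onto. This proves (A).

### 4.3 From ComplEx to HolE

Conversely, let $m>2n$ and take $t_j=\zeta^{j+1}$. Given complex embeddings, Eq. (3) defines $\mathbf{w}_r$, and it can be solved for $\mathbf{e}_v$ if $P$ is onto.

Let $\mathbf{x}\in\mathbb{R}^m$ have degree less than $2n$ and satisfy $P\mathbf{x}=\mathbf{0}$. Then $\mathbf{x}$ vanishes at $\zeta^{\pm1},\dots,\zeta^{\pm n}$. These $2n$ numbers are distinct because their exponents differ by at most $2n<m$, so $\mathbf{x}=\mathbf{0}$. Thus $P$ is injective on a subspace of dimension $2n$. As $\mathbb{C}^n$ has real dimension $2n$, $P$ is onto. This proves (B) and completes the proof of the equivalence.

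### 4.4 Origin of the ingredients

The tools above are classical. Evaluating a polynomial at roots of unity is a textbook view of the DFT (Cormen et al., 2009, Ch. 30). Eq. (4) is a transposed form of the correlation theorem. It can also be read as a Vandermonde factorization of the relation matrix, a device that goes back to Carathéodory and Fejér (see Yang et al., 2016). The points $t_j$ in Section 4.3 are the frequencies chosen by Hayashi and Shimbo, and Liu et al. (2017) already scale and conjugate the transforms of entities and relations differently.

Our contribution is the arrangement in Eq. (3), where the two maps point in opposite directions. It makes one calculation serve both conversions, and neither map has to be the inverse of the other or preserve dot products.

### 4.5 Optimality of the dimensions

Although the equivalence does not depend on it, we note that neither inequality can be relaxed for general graphs. Consider a single relation, and let $\mathbf{S}$ be its matrix of scores, indexed by $(s,o)$. We use the matrix forms of the two models (Liu et al., 2017; Wang et al., 2018). In HolE, $\mathbf{S}=\mathbf{X}^{\mathrm T}\mathbf{W}\mathbf{X}$, where $\mathbf{W}$ is a real $m\times m$ circulant matrix. In ComplEx, $\mathbf{S}=\mathbf{Y}^{\mathrm T}\mathbf{B}\mathbf{Y}$, where $\mathbf{B}$ is block diagonal with $n$ real blocks of the form $\left[\begin{smallmatrix}p&q\\-q&p\end{smallmatrix}\right]$. The columns of $\mathbf{X}$ and $\mathbf{Y}$ are the entity vectors in real coordinates.

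For (A), take $\mathbf{X}=\mathbf{I}$ and $\mathbf{W}=\mathbf{I}-\frac2m\mathbf{1}\mathbf{1}^{\mathrm T}$, where $\mathbf{1}$ is the all-ones vector. Then $\det\mathbf{S}=-1$. ComplEx gives $\det\mathbf{S}=0$ if $m>2n$, and $\det\mathbf{S}=(\det\mathbf{Y})^2\det\mathbf{B}\ge0$ if $m=2n$.

For (B), take $\mathbf{Y}=\mathbf{I}$ and $(p,q)=(0,1)$ in every block. Then $\mathbf{S}-\mathbf{S}^{\mathrm T}$ has rank $2n$. In HolE this rank is less than $m$, because $(\mathbf{W}-\mathbf{W}^{\mathrm T})\mathbf{1}=\mathbf{0}$.

## 5 Relation to Hayashi and Shimbo's spectral HolE

Hayashi and Shimbo state their conversions in terms of the DFT $\mathfrak{F}:\mathbb{C}^m\to\mathbb{C}^m$, given by $[\mathfrak{F}(\mathbf{x})]_j=\mathbf{x}(\zeta^j)$. Up to scaling, these conversions are particular solutions of Eq. (3). To identify them, we use the geometric sum

$$\sum_{j=0}^{m-1}\zeta^{aj}=\begin{cases}m,&\text{if } m \text{ divides } a,\\0,&\text{otherwise,}\end{cases} \tag{5}$$

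which was not needed in Section 4.

### 5.1 Scores in the frequency domain

Let $n=m$ and $t_j=\zeta^j$, so that $P$ agrees with $\mathfrak{F}$ on real vectors. By Eq. (5),

$$\frac1m\sum_j\mathbf{w}_r(\zeta^j)\,\zeta^{-jk}=\frac1m\sum_l[\mathbf{w}_r]_l\sum_j\zeta^{(l-k)j}=[\mathbf{w}_r]_k .$$

Hence $\boldsymbol{\omega}_r=\mathfrak{F}(\mathbf{w}_r)/m$ solves $\mathbf{w}_r=Q\boldsymbol{\omega}_r$, even with $\operatorname{Re}$ deleted from the definition of $Q$. We may therefore delete it from Eq. (4) as well, and obtain

$$f_{\mathrm{HolE}}(r,s,o)=\frac1m\sum_j[\mathfrak{F}(\mathbf{w}_r)]_j\,[\mathfrak{F}(\mathbf{e}_s)]_j\,\overline{[\mathfrak{F}(\mathbf{e}_o)]_j}. \tag{6}$$

This is the score of *spectral HolE*. The sum is real, equals the ComplEx score of the transformed vectors, and can be computed from them in $O(m)$ time.

### 5.2 Conjugate symmetry and training

Define $J:\mathbb{C}^m\to\mathbb{C}^m$ by $[J\mathbf{z}]_j=\overline{[\mathbf{z}]_{(-j)\bmod m}}$, and call $\mathbf{z}$ *conjugate symmetric* if $J\mathbf{z}=\mathbf{z}$. Such a vector is specified by its components with $j\le m/2$, which amount to $m$ real numbers. By counting roots, $\mathfrak{F}$ is injective and hence bijective. Since $J\mathfrak{F}(\mathbf{x})=\mathfrak{F}(\overline{\mathbf{x}})$, the conjugate symmetric vectors are exactly the transforms of real vectors. By Eq. (6), spectral HolE is thus ComplEx restricted to these vectors, with scores divided by $m$.

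In training, the restriction needs to be imposed only on the initial vectors. This follows from a standard symmetry argument (cf. Palais, 1979). Let $\boldsymbol{\Theta}$ collect the real and imaginary parts of all complex embeddings. Let $L(\boldsymbol{\Theta})$ be any differentiable function of their scores and squared norms, such as the regularized logistic loss on a minibatch.

Applying $J$ to every embedding is an orthogonal transformation of $\boldsymbol{\Theta}$. It preserves each norm and only permutes and conjugates the terms in Eq. (2), so it leaves $L$ unchanged. The chain rule gives $\nabla L(J\boldsymbol{\Theta})=J\nabla L(\boldsymbol{\Theta})$. Consequently, if $J$ fixes $\boldsymbol{\Theta}$, it fixes $\boldsymbol{\Theta}-\alpha\nabla L(\boldsymbol{\Theta})$ for every real step size $\alpha$. Stochastic gradient descent for ComplEx, started from conjugate symmetric vectors, therefore yields the transforms of holographic embeddings at every step.

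### 5.3 Closed form of the converse

Let $m=2n+1$ and $t_j=\zeta^{j+1}$. No product $t_lt_j$ equals $1$, and $t_l/t_j=1$ only if $j=l$. By Eq. (5),

$$[PQ\mathbf{z}]_l=\frac12\sum_j\sum_k\Big([\mathbf{z}]_j\,(t_l/t_j)^k+\overline{[\mathbf{z}]_j}\,(t_lt_j)^k\Big)=\frac m2\,[\mathbf{z}]_l .$$

Thus $\mathbf{e}_v=\frac2mQ\boldsymbol{\varepsilon}_v$ solves the first half of Eq. (3). The map $\frac2mQ$ is Hayashi and Shimbo's conversion $\mathfrak{h}$, written in components. Applying it to the relations too, in place of $Q$, gives their conclusion $f_{\mathrm{HolE}}=\frac2m f_{\mathrm{ComplEx}}$. (They print the factor as $2/n$; the denominator should be the length $2n+1$ of the real vectors, which does not affect their result.)

## 6 Conclusion

We have derived the equivalence of HolE and ComplEx from one substitution and two root counts. When entities and relations are mapped in opposite directions, the two scoring functions are the same sum. Whichever model has more real parameters per vector can then reproduce the scores of the other, and this condition cannot be weakened. Fourier inversion is needed only to write the conversions in closed form.
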